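# Tight Non-Adaptive Query Bounds for Uniformity Testing in the Huge Object Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how many queries are needed, in the Distribution over Huge Objects (DoHO) model, to test whether a distribution over $n$-bit strings is uniform on some set of $m$ strings. Goldreich and Ron (TheoretiCS, 2023) gave a tester making $\widetilde O(m)$ queries. Canonne, Sen and Yang (ITCS 2025) gave one that reads $O(m^{2/3})$ samples in full, and asked what happens in the regime $n\ll m\ll n^3$.

We answer this question for non-adaptive testers, a class that contains both algorithms. For every sufficiently small constant distance parameter $\varepsilon$ and all $n\ge C_\varepsilon\log m$, the non-adaptive query complexity is $\Theta(\min\{m,\,m^{2/3}n\})$. The lower bound also holds for adaptive testers, provided that they pay for their queries to each sample at the time they draw it.

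**Keywords and phrases** Distribution testing, Huge Object model, Uniformity testing, Adaptivity, Lower bounds

## 1 Introduction

Distribution testing [4] asks how much data is needed to decide whether an unknown distribution has a given property or is far from having it. In the standard model, samples are observed at unit cost and distance is measured in total variation. Goldreich and Ron [9] introduced the DoHO model for situations where a sample is itself too long to read. Here samples are strings in $\{0,1\}^n$, the tester pays for each bit it inspects, and distance is the earth mover's distance with respect to the relative Hamming metric.

We consider two properties in this model:

- *parameterized uniformity* $\Pi_m$, the set of distributions that are uniform on some set of exactly $m$ strings;
- *$m$-grainedness* $\Pi_m^\circ\supseteq\Pi_m$, the set of distributions whose probabilities are all multiples of $1/m$.

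Throughout, the distance parameter $\varepsilon$ is a constant.

**Parameterized uniformity**

The property $\Pi_m$ can be tested with $\widetilde O(m)$ queries, by reading a few bits of many samples [9]. Canonne, Sen and Yang [5] showed that it can also be tested by reading all $n$ bits of $O(m^{2/3})$ samples. Using a reduction from [9], they also proved that $\Omega(m/\log m)$ queries are needed when $m\le n$. They left the case $m>n$ open and singled out the range $n\ll m\ll n^3$. For $m\ge n^{3/2}$, we know of no published lower bound better than the sample bound $\Omega(m^{2/3})$, even for non-adaptive testers.

Reading whole samples looks wasteful, and one might expect to gain by reading a moderate number of bits from a moderate number of samples. We prove that no such gain is possible for a large class of testers.

Call a tester *prepaid* if, whenever it draws a sample, it announces an *allowance*: an upper bound on the number of queries it will make to that sample. Its *cost* is the sum of its allowances. The allowances, the order of the queries and their locations may all depend on earlier answers. A non-adaptive tester with $q$ queries is a prepaid tester of cost $q$.

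▶ **Theorem 1.1.** *There is an absolute constant $\varepsilon_0>0$ such that, for all sufficiently large $m$ and all $n\ge200\log m$, every prepaid $\varepsilon_0$-tester for $\Pi_m$ has cost $\Omega(\min\{m,\,m^{2/3}n\})$.*

If samples are scarce, the second term applies however long the strings are.

▶ **Theorem 1.2.** *There is an absolute constant $c>0$ such that, for all sufficiently large $m$ and all $n\ge200\log m$, every prepaid $\varepsilon_0$-tester for $\Pi_m$ that takes at most $cm/\log m$ samples has cost at least $cm^{2/3}n$.*

Thus raising the number of samples from $\Theta(m^{2/3})$ to $cm/\log m$ saves a prepaid tester at most a constant factor. Combining Theorem 1.1 with known testers determines the non-adaptive complexity.

▶ **Corollary 1.3.** *For every constant $\varepsilon\in(0,\varepsilon_0]$ there is $C_\varepsilon$ such that, for $n\ge C_\varepsilon\log m$, the non-adaptive query complexity of $\varepsilon$-testing $\Pi_m$ is $\Theta(\min\{m,\,m^{2/3}n\})$. The same holds for the optimal prepaid cost.*

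In this setting the tester of [5] is optimal up to a constant factor for $m\ge n^3$, and the complexity is $\Theta(m)$ for all $m\le n^3$. Some lower bound on $n/\log m$ is necessary: for $m=2^n$ the property is a single distribution, and $O(\sqrt m)$ samples suffice.

**Grainedness**

The main theorem of [5] is that testing grainedness in the standard model takes $\Theta(m/\log m)$ samples. Our argument shows that a prepaid tester must pay a logarithmic factor more.

▶ **Theorem 1.4.** *For every constant $\varepsilon\in(0,\varepsilon_0]$ and $n\ge200\log m$, the non-adaptive query complexity and the optimal prepaid cost of $\varepsilon$-testing $\Pi_m^\circ$ are both $\Theta(m)$.*

### 1.1 Overview of our techniques

**A third-order cancellation**

Measure probability in units of $1/m$. Our instances consist of $\Theta(m)$ well-separated clusters. A cluster of total weight $W$ has $k$ *satellites* of weight one, each obtained by flipping three bits of a random *centre*. The centre carries the remaining weight $W-k$. Such a cluster can occur in a member of $\Pi_m$ when its centre has weight $0$ or $1$.

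Let $G(W,k)$ be the acceptance probability as a function of one cluster. A prepaid tester of cost $q$ finds a flipped bit of a given satellite with probability $O(q/(mn))$. We show that the third difference of $G$ in $k$ is at most of the order of the cube of this quantity. Summed over all clusters, this is negligible when $q\ll m^{2/3}n$. So $G$ behaves like a quadratic in $k$.

Every quadratic $g$ satisfies
$$g(0)+3g(1)=3g(\tfrac12)+g(\tfrac32).$$
Take $W=3/2$. The left side describes clusters with centre weights $3/2$ and $1/2$, which make a distribution far from grained. The right side describes clusters with the permitted centre weights $1$ and $0$, but with a half-integer number of satellites. We give it meaning by expressing the value at $1/2$ as a signed combination of values at integers. Terms with negative coefficients move to the no-instance, where permitted clusters do no harm.

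**Samples with small allowances**

This interpolation tolerates only $O(m/\log m)$ samples whose cluster can be recognized. A tester of cost $\Theta(m)$ may draw many more, if it reads few bits from each. Such samples are masked by the other clusters. We capture this by letting the weights be complex and bounding the resulting analytic function. One potential argument on the decision tree then handles both these samples and adaptivity.

### 1.2 Related work

Testing uniformity over an unknown support in the standard model was studied in [3, 7]. The first nearly linear lower bound for grainedness is in [8], and the tight one is in [5].

Our construction uses moment matching [10, 13]. As in [5], the moments are matched by interpolation weights. In place of the rounded Chebyshev roots of [5], we use multiples of perfect squares as nodes, an idea from Špalek's dual polynomial for OR [11]. Separating the copies of a string by small perturbations goes back to the reduction in [9].

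Adaptivity in the DoHO model has been studied by Chakraborty et al. [6], who bound its advantage for index-invariant properties, and by Adar and Fischer [1], who separate several restricted forms of it. Adar, Fischer and Levi [2] prove logarithmic gaps for support size testing, both between adaptive and non-adaptive testers and, under one-sided error, between samples and queries.

### 1.3 Preliminaries

Logarithms are in base $2$. We write $\mathcal X=\{0,1\}^n$, and $d_H$ for the relative Hamming distance.

▶ **Definition 1.5** (DoHO model). *The earth mover's distance between two distributions on $\mathcal X$ is the minimum of $\mathbb E[d_H(U,V)]$ over their couplings $(U,V)$. An $\varepsilon$-tester for a property queries bits of independent samples from an unknown distribution $D$. With probability at least $2/3$, it accepts if $D$ has the property, and rejects if $D$ is at distance more than $\varepsilon$ from every distribution that has it.*

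▶ **Definition 1.6** (Prepaid tester). *In each step, a prepaid tester either names an integer $t\ge1$ and draws a new sample with allowance $t$, or queries a sample whose allowance is not yet used up. Its cost is the maximum, over all executions, of the sum of the allowances.*

A *measure* is a function $\mu:\mathcal X\to\mathbb C$, with norm $\|\mu\|=\sum_x|\mu(x)|$. The unit mass at $x$ is $\delta_x$. Sampling from a nonnegative measure means sampling from its normalization. A *subcube of codimension $j$* is obtained by fixing $j$ coordinates.

We use the following consequence of Pinsker's inequality and the chain rule for relative entropy.

▶ **Fact 1.7.** *Consider two random sequences of length at most $N$. Suppose that, given any common history, the laws $p,\pi$ of their next terms satisfy $\sum_b(p_b-\pi_b)^2/\pi_b\le\chi$. Then the sequences have total variation distance at most $\sqrt{N\chi/2}$.*

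In Sections 2 and 3, $m$ is sufficiently large, $n\ge200\log m$, and
$$L=\lceil2\log m\rceil,\qquad K=4L^2+1.$$
Implied constants in these sections are absolute, and $o(1)$ terms vanish as $m\to\infty$, uniformly in $n$.

**Organization**

Section 2 constructs the hard instances, and Section 3 proves the lower bounds. Section 4 derives the matching upper bounds from known results. Section 5 lists some remaining questions.

## 2 Construction of the hard instances

We begin with the interpolation weights.

▶ **Lemma 2.1.** *Let $\Lambda=\{0,1,2,3\}\cup\{4i^2:1\le i\le L\}$. There are real numbers $(\gamma_k)_{k\in\Lambda}$ and an absolute constant $A\ge1$ such that*
$$\sum_k\gamma_kP(k)=P(\tfrac12)\quad\text{for every polynomial }P\text{ of degree at most }L,\tag{1}$$
$$\sum_k|\gamma_k|(k+1)^3\le A.\tag{2}$$

**Proof.** Take the Lagrange weights $\gamma_k=\prod_{j\in\Lambda\setminus\{k\}}\frac{j-1/2}{j-k}$, which satisfy (1). For $k\le3$,
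$$|\gamma_k|\le O(1)\prod_{i\ge1}\frac{4i^2}{4i^2-3}=O(1).$$
For $k=4i^2$, the nodes $0,1,2,3$ contribute a factor of absolute value at most $i^{-8}$. The other nodes contribute at most
$$\prod_{1\le j\le L,\ j\ne i}\frac{j^2}{|j^2-i^2|}=\frac{2(L!)^2}{(L-i)!\,(L+i)!}\le2.$$
Hence $|\gamma_k|(k+1)^3\le250/i^2$, and (2) follows. ◀

**Clusters**

Index the coordinates by $\mathbb Z_n$. For $1\le a<b<n/2$, the *orbit* of $(a,b)$ consists of the $n$ cyclic shifts of the indicator string of $\{0,a,b\}$. Different pairs have disjoint orbits, because the unique cyclic gap longer than $n/2$ identifies the shift. There are at least $n^2/10\ge K$ orbits.

Choose a uniformly random sequence of $K$ distinct orbits, and independently choose $e_j$ uniformly from the $j$-th. These *offsets* have three properties:

- they are distinct and nonzero;
- their joint law is invariant under permutations;
- given the orbits, they are independent, and each bit of each offset equals $1$ with probability $3/n$.

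A *cluster of shape $[w,k]$* is the random measure
$$w\delta_z+\sum_{j=1}^k\delta_{z\oplus e_j},$$
where $z\in\mathcal X$ is uniform and independent of the offsets. Its *weight* is $w+k$. A *filler* is a unit mass at a uniformly random string.

Consider the following signed combination of shapes:
$$\sigma=\sum_{k\in\Lambda}\gamma_k\big(3\,[1,k]+[0,k+1]\big)-[\tfrac32,0]-3\,[\tfrac12,1].\tag{3}$$
By (1), its coefficients sum to zero. So its positive and negative parts have the same total $Z$, and $4\le Z\le4A$. Write $\sigma=Z(\mathcal Y-\mathcal N)$, where $\mathcal Y$ and $\mathcal N$ are the normalized parts.

Every shape in the support of $\mathcal Y$ has centre weight $0$ or $1$. The shape $[\frac32,0]$ has probability at least $1/(4A)$ under $\mathcal N$. Since $\sum_k\gamma_k(k+1)=3/2$, the two laws have the same mean weight $\bar w$. By (2), $\bar w\le A$, and the second moment of the weight is at most $A$ under $\mathcal Y$ and $O(1)$ under $\mathcal N$.

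**The instances**

Put $M=\lfloor m/(3A)\rfloor$ and $F=m-\lfloor M\bar w\rfloor\ge2m/3$. We define three random measures, using fresh randomness for every cluster and filler.

- $\nu_{\mathsf{no}}$ is the sum of $M$ clusters with shapes drawn from $\mathcal N$, and $F$ fillers.
- $\nu_{\mathsf{mid}}$ is the sum of $M$ clusters with shapes drawn from $\mathcal Y$, and $F$ fillers.
- $\nu_{\mathsf{yes}}$ is the sum of $M$ clusters with shapes drawn from $\mathcal Y$, of total weight $H$, and $\max\{m-H,0\}$ fillers.

▶ **Lemma 2.2.** *Let $\varepsilon_1=1/(1300A^2)$.*

**(i)** *With probability at least $0.99$, we have $|m-H-F|\le11\sqrt m$ and $\nu_{\mathsf{yes}}/m\in\Pi_m$.*

**(ii)** *With probability $1-o(1)$, the normalization of $\nu_{\mathsf{no}}$ is $\varepsilon_1$-far from $\Pi_m^\circ$.*

**Proof.** Each instance involves at most $m^2$ strings. Two strings from different clusters or fillers are at distance less than $0.4$ with probability at most $e^{-n/50}\le m^{-5}$. So with probability $1-o(1)$, all such pairs are at distance at least $0.4$.

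For (i), $\operatorname{Var}H\le MA\le m/3$. Chebyshev's inequality gives $|H-M\bar w|\le10\sqrt m$ except with probability $1/300$. When both events hold, $\nu_{\mathsf{yes}}$ consists of $m$ distinct strings of weight one.

For (ii), with probability $1-o(1)$ the total weight is $(1+o(1))m$ and at least $m/(25A^2)$ clusters have shape $[\frac32,0]$. Let $X$ be the set of their centres, and let $D$ be the normalized instance. Then $1.4/m\le D(x)\le1.6/m$ for $x\in X$. The balls $\Gamma_x$ of radius $0.1$ around these centres are disjoint.

Couple $U\sim D$ with $V\sim D'$, where $D'\in\Pi_m^\circ$. Since $D'(\Gamma_x)$ is a multiple of $1/m$,
$$\Pr[U=x,\ V\notin\Gamma_x]+\Pr[U\ne x,\ V\in\Gamma_x]\ge0.4/m.$$
Both events imply $d_H(U,V)\ge0.1$. As $x$ ranges over $X$, each outcome lies in at most two of these events. Therefore $\mathbb E[d_H(U,V)]\ge|X|/(50m)>\varepsilon_1$. ◀

## 3 An $\Omega(\min\{m,m^{2/3}n\})$ lower bound (Proofs of Theorems 1.1 and 1.2)

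We treat both theorems at once by fixing a threshold $\ell$ in one of two ways:
$$\ell=0,\qquad\text{or}\qquad \ell=\lfloor0.1\log m\rfloor\ \text{ with }\ n\le m.\tag{4}$$
A sample is *short* if its allowance is at most $\ell$, and *long* otherwise. A *short query* is a query to a short sample.

▶ **Proposition 3.1.** *There is an absolute constant $c>0$ for which the following holds under (4). Suppose that a prepaid algorithm always*

**(a)** *makes at most $cm$ short queries,*

**(b)** *draws at most $cm/\log m$ long samples, and*

**(c)** *has total allowance at most $q:=cm^{2/3}n$.*

*Then its average acceptance probabilities on $\nu_{\mathsf{yes}}$ and $\nu_{\mathsf{no}}$ differ by at most $0.1$.*

We may assume that the algorithm is deterministic and never repeats a query. We take $c$ sufficiently small, and then $m$ sufficiently large.

### 3.1 The acceptance probability with complex weights

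At a leaf $v$ of the decision tree, the answers confine each drawn sample $i$ to a subcube $B_i(v)$. For measures $\alpha,\beta$ of nonzero total mass, define
$$\Phi(\alpha,\beta)=\sum_{v\text{ accepting}}\ \prod_{i\text{ long}}\frac{\alpha(B_i(v))}{\alpha(\mathcal X)}\prod_{i\text{ short}}\frac{\beta(B_i(v))}{\beta(\mathcal X)},\qquad\Phi(\alpha)=\Phi(\alpha,\alpha).$$
For nonnegative measures, this is the acceptance probability when long samples come from $\alpha$ and short samples from $\beta$. In general, it is analytic in the values of $\alpha$ and $\beta$.

Call a nonnegative measure $\nu$ *spread* if $\nu(B)\ge m2^{-j}/4$ for every subcube $B$ of codimension $j\le\ell$. By (4), there are $\exp(O(\log^2m))$ such subcubes. A Chernoff bound therefore shows that a sum of at least $m/2$ fillers is spread with probability $1-o(1)$. Adding a nonnegative measure preserves this property.

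▷ **Claim 3.2.** Let $\nu$ be spread. Suppose $|\mu(B)|\le\xi\,\nu(B)$ for all subcubes of codimension at most $\ell$, where $\xi\le1/2$. Let a short query split $B$ into $B_0,B_1$, and put
$$\pi_b=\frac{\nu(B_b)}{\nu(B)},\qquad p_b=\frac{(\nu+\mu)(B_b)}{(\nu+\mu)(B)}.$$
Then $\sum_b|p_b-\pi_b|^2/\pi_b\le16\xi^2$ and $|p_0|+|p_1|\le1+8\xi^2$.

**Proof.** We have $|p_b/\pi_b-1|\le2\xi/(1-\xi)\le4\xi$, which gives the first bound. Since $p_0+p_1=1$, Cauchy–Schwarz gives
$$(|p_0|+|p_1|)^2\le\sum_b\frac{|p_b|^2}{\pi_b}=1+\sum_b\frac{|p_b-\pi_b|^2}{\pi_b}\le1+16\xi^2.\qquad◁$$

If $\|\mu\|\le m^{0.38}$, we may take $\xi=4m^{-0.52}$. By (a), the product of the factors $|p_0|+|p_1|$ along any path is then at most
$$(1+8\xi^2)^{cm}\le2.\tag{5}$$

▷ **Claim 3.3.** If $\nu$ is spread and $\|\mu\|\le m^{0.38}$, then
$$|\Phi(\nu+\mu)|\le2\exp(12c\|\mu\|/\log m).$$

**Proof.** Expand the decision tree as follows. When a long sample is drawn, branch on its value $x$, with edge weight $(\nu+\mu)(x)/(\nu+\mu)(\mathcal X)$. Queries to that sample then have determined answers. At a short query, use the edge weights $p_0,p_1$ of Claim 3.2.

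The weights belonging to each short sample telescope. Hence $\Phi(\nu+\mu)$ is the sum, over accepting paths, of the product of the edge weights.

Let $T=\nu(\mathcal X)\ge m/4$. At a long draw, the absolute weights sum to at most
$$\frac{T+\|\mu\|}{T-\|\mu\|}\le1+\frac{12\|\mu\|}m.$$
The claim follows from (b) and (5), by induction from the leaves. ◁

The next claim shows that each satellite contributes a separate factor $O(q/(mn))$, despite adaptivity. It relies on an allowance being fixed before its sample is seen.

▷ **Claim 3.4.** Let $\nu$ be spread, let $\|\beta-\nu\|\le m^{0.38}$, and let $\alpha$ be nonnegative with $\alpha(\mathcal X)\ge m/4$. Fix $z\in\mathcal X$. Let $f_1,\dots,f_r$, with $r\ge0$, be independent random strings in which each bit equals $1$ with probability at most $3/n$. For $S\subseteq[r]$, put
$$\alpha_S=\alpha+\sum_{j\in S}\delta_{z\oplus f_j}+(r-|S|)\delta_z.$$
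Then
$$\Big|\sum_{S\subseteq[r]}(-1)^{|S|}\,\mathbb E\,\Phi(\alpha_S,\beta)\Big|\le2\Big(\frac{24q}{mn}\Big)^r.$$

**Proof.** Let $T=\alpha(\mathcal X)+r$. Regard $\alpha_S$ as $\alpha$ plus $r$ labelled atoms, where atom $j$ has offset $f_j$ from $z$ if $j\in S$, and offset zero otherwise. We build one expanded tree that serves for all $S$.

- At a long draw, branch either to a string $x$, with weight $\alpha(x)/T$, or to an atom $j$, with weight $1/T$.
- When a sample assigned to atom $j$ is queried at a coordinate not yet exposed for that atom, expose the offset bit there. Both branches have weight $1$. All other queries to long samples have determined answers.
- At a short query, use the weights $\beta(B_b)/\beta(B)$.

For a node $v$, let $\omega(v)$ be the product of the weights leading to it. Let $o_j(v)\in\{0,1\}$ indicate that all exposed offset bits of atom $j$ are zero. Let $P_j(v)$ be the probability that $f_j$ agrees with those bits. By independence, the alternating sum in the claim equals
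$$\sum_{v\text{ accepting leaf}}\omega(v)\prod_{j=1}^r\big(o_j(v)-P_j(v)\big).\tag{6}$$

At a node $v$, let $u_j$ be the number of exposed bits of atom $j$. Let $a_j$ be the total unused allowance of the samples assigned to it, and let $R\ge0$ be $q$ minus the sum of all allowances announced so far. Define
$$\varphi_j(v)=\begin{cases}\dfrac3n\Big(u_j+2a_j+\dfrac{2R}T\Big)&\text{if }o_j(v)=1,\\[2mm]P_j(v)&\text{if }o_j(v)=0,\end{cases}\qquad\varphi(v)=\prod_j\varphi_j(v).$$
A union bound gives $|o_j-P_j|\le\varphi_j$. At the root,
$$\varphi=\Big(\frac{6q}{nT}\Big)^r\le\Big(\frac{24q}{mn}\Big)^r.$$

We compare $\varphi$ at a node with its sum over the children, weighted by the absolute edge weights.

*Exposing a bit of atom $j$.* Only $\varphi_j$ changes. If $o_j=0$, its values at the two children sum to $\varphi_j$. If $o_j=1$, it drops by $3/n$ at the $0$-child and is at most $3/n$ at the $1$-child. In both cases the sum is at most $\varphi$.

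*Drawing a long sample with allowance $t$.* Put $h_j=6t\,o_j/n$ and $\varphi_j'=\varphi_j-h_j/T$. Since $t\le R$, we have $\varphi_j'\ge0$. The $j$-th factor becomes $\varphi_j'+h_j$ if the sample is assigned to atom $j$, and $\varphi_j'$ otherwise. The weighted sum is therefore
$$\prod_j\varphi_j'+\sum_j\frac{h_j}T\prod_{i\ne j}\varphi_i'\ \le\ \prod_j\Big(\varphi_j'+\frac{h_j}T\Big)=\varphi.$$

*A short query.* The potential is unchanged, so the weighted sum is $(|p_0|+|p_1|)\varphi$.

*Any other step.* There is one child, and no factor increases.

By induction and (5), the sum of $|\omega(v)|\varphi(v)$ over the leaves is at most twice the potential at the root. This bounds (6). ◁

### 3.2 Replacing one cluster

Fix a spread measure $\nu$. For complex $W$ with $|W|\le17L^2$ and integers $0\le k\le K$, let
$$G(W,k)=\mathbb E\,\Phi\Big(\nu+(W-k)\delta_z+\sum_{j=1}^k\delta_{z\oplus e_j}\Big).$$
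Thus $G(w+k,k)$ is the average acceptance probability after adding a cluster of shape $[w,k]$ to $\nu$. The function $G$ is analytic in $W$. Write $\Delta$ for the forward difference in $k$.

▶ **Lemma 3.5.** *For real $W$ with $k+3\le W\le K$, we have $|\Delta^3G(W,k)|\le2(25c)^3/m$.*

**Proof.** Let $\alpha^*$ be the measure inside $\Phi$ in the definition of $G(W,k)$. For $j=1,2,3$, put $\eta_j=\delta_{z\oplus e_{k+j}}-\delta_z$. For $x,y\in\mathbb C^3$, set
$$g(x,y)=\Phi\Big(\alpha^*+\sum_jx_j\eta_j,\ \alpha^*+\sum_jy_j\eta_j\Big).$$
The law of the offsets is invariant under permutations, so
$$\Delta^3G(W,k)=\mathbb E\sum_{x\in\{0,1\}^3}(-1)^{3-|x|}g(x,x).$$
Condition on $z$, on all the orbits, and on $e_1,\dots,e_k$. The remaining offsets are then independent.

For each $j$, the sum takes a difference between $(x_j,y_j)=(1,1)$ and $(0,0)$. Split it into a *long difference*, between $(1,0)$ and $(0,0)$, and a *short difference*, between $(1,1)$ and $(1,0)$. This gives eight terms, indexed by the set $J$ of short differences.

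Fix $J$, and condition also on $e_{k+j}$ for $j\in J$. Take the long differences and average over the other offsets. The result is an analytic function of $(y_j)_{j\in J}$.

We bound this function for $|y_j|\le\rho:=m^{0.35}$ using Claim 3.4. The second argument of $\Phi$ is within $K+6\rho\le m^{0.38}$ of $\nu$. It does not involve the offsets being averaged, because $y_j=0$ for $j\notin J$. Since $W\ge k+3$, the first argument has the form required by the claim, with $r=3-|J|$. So the function is bounded in modulus by $2(24q/(mn))^{3-|J|}$.

By the Schwarz lemma, a function $h$ analytic on $|y|\le\rho$ satisfies $|h(1)-h(0)|\le(2/\rho)\sup|h|$. Apply this once for each $j\in J$ and sum over $J$:
$$|\Delta^3G(W,k)|\le2\Big(\frac{24q}{mn}+\frac2\rho\Big)^3=2\big(24c\,m^{-1/3}+2m^{-0.35}\big)^3\le\frac{2(25c)^3}m.\qquad◀$$

▶ **Lemma 3.6.** *Adding to a spread measure a cluster with shape drawn from $\mathcal Y$, or one with shape drawn from $\mathcal N$, gives average acceptance probabilities that differ by $O(c^3/m+1/m^2)$.*

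**Proof.** By (3), the difference is $1/Z$ times
$$\sum_{k\in\Lambda}\gamma_k\big(3G(k+1,k)+G(k+1,k+1)\big)-G(\tfrac32,0)-3G(\tfrac32,1).\tag{7}$$
Let $G_r(W)=\Delta^rG(W,0)$ for $r=0,1,2$. Newton's formula gives
$$G(W,k)=\sum_{r=0}^2\binom krG_r(W)+\sum_{j=0}^{k-3}\binom{k-1-j}2\Delta^3G(W,j).$$
For $k\le W\le K$, Lemma 3.5 bounds the last sum by $\binom k3\cdot O(c^3/m)$.

Define
$$\Psi(\zeta)=4G_0(\zeta+1)+(4\zeta+1)G_1(\zeta+1)+\zeta(2\zeta-1)G_2(\zeta+1).$$
Since $3\binom k2+\binom{k+1}2=k(2k-1)$, for $k\in\Lambda$ we have
$$3G(k+1,k)+G(k+1,k+1)=\Psi(k)+O\big((k+1)^3c^3/m\big).$$
The coefficient of $G_2$ vanishes at $\zeta=1/2$, so
$$\Psi(\tfrac12)=4G_0(\tfrac32)+3G_1(\tfrac32)=G(\tfrac32,0)+3G(\tfrac32,1).$$
By (2), expression (7) therefore equals $\sum_k\gamma_k\Psi(k)-\Psi(\frac12)+O(c^3/m)$.

On the disc $|\zeta|\le16L^2$, the measures added to $\nu$ in the definition of $\Psi$ have norm at most $17L^2$. For small enough $c$, Claim 3.3 gives
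$$|\Psi(\zeta)|\le O(L^4)\exp(O(c\log m))\le m^2.$$
By Cauchy's estimates, on $|\zeta|\le4L^2$ the function $\Psi$ is within $m^24^{-L}\le m^{-2}$ of its Taylor polynomial of degree $L$. Applying (1) to that polynomial yields
$$\Big|\sum_k\gamma_k\Psi(k)-\Psi(\tfrac12)\Big|\le(A+1)m^{-2}.\qquad◀$$

### 3.3 Adjusting the number of fillers

A member of $\Pi_m$ must have exactly $m$ strings. The next lemma shows that the necessary correction is hard to detect.

▶ **Lemma 3.7.** *Fix a nonnegative measure $\kappa$ and integers $F_1,F_2$ with $m/2\le F_1\le F_2\le F_1+11\sqrt m$. Let $\nu_i$ be $\kappa$ plus $F_i$ random fillers. Then*
$$|\mathbb E\,\Phi(\nu_1)-\mathbb E\,\Phi(\nu_2)|\le O(\sqrt c)+o(1).$$

**Proof.** Generate $F_2$ labelled fillers for $\nu_2$, and let $\nu_1$ use a uniformly random subset of $F_1$ of them. We pass through $\Phi(\nu_1,\nu_2)$.

*Short samples.* By Chernoff and union bounds, with probability $1-o(1)$ the measure $\nu_1$ is spread, and $(\nu_2-\nu_1)(B)\le22\sqrt m\,2^{-j}$ for every subcube $B$ of codimension $j\le\ell$. Claim 3.2 then applies with $\xi=88/\sqrt m$. Fix the long samples in advance. By (a) and Fact 1.7, applied to the answers to the short queries,
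$$|\Phi(\nu_1,\nu_1)-\Phi(\nu_1,\nu_2)|=O(\sqrt c).$$

*Long samples.* Now fix the $F_2$ fillers and average over the subset. Short samples come from $\nu_2$ in both experiments. By (b), it suffices to compare sequences of $\lfloor cm/\log m\rfloor$ long samples. We record each one as a point of $\kappa$ or as the label of a filler.

Put $T_i=\nu_i(\mathcal X)$, and suppose $d\le m/4$ distinct fillers have appeared so far. Compare the conditional probability of the next outcome under $\nu_1$ with that under $\nu_2$. For a point of $\kappa$ or a filler already seen, the ratio is $T_2/T_1$. For any other filler, it is
$$\frac{T_2}{T_1}\cdot\frac{F_1-d}{F_2-d}.$$
Both ratios are $1+O(m^{-1/2})$. Fact 1.7, with $\chi=O(1/m)$, gives
$$|\mathbb E\,\Phi(\nu_1,\nu_2)-\mathbb E\,\Phi(\nu_2,\nu_2)|=o(1).\qquad◀$$

### 3.4 Putting it together

**Proof of Proposition 3.1.** To compare $\nu_{\mathsf{no}}$ with $\nu_{\mathsf{mid}}$, give them the same $F$ fillers. Their sum is spread with probability $1-o(1)$. Fix such fillers and replace the $M$ clusters one at a time. At each step, condition on all the other clusters and apply Lemma 3.6. The total change in acceptance probability is $O(c^3)+o(1)$.

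To compare $\nu_{\mathsf{mid}}$ with $\nu_{\mathsf{yes}}$, give them the same clusters. By Lemma 2.2(i), Lemma 3.7 applies except with probability $0.01$. The overall difference is at most $0.01+O(\sqrt c)+o(1)$, which is below $0.1$ for small $c$ and large $m$. ◀

Suppose an algorithm accepts members of $\Pi_m$, and rejects distributions $\varepsilon_1$-far from $\Pi_m^\circ$, each with probability at least $2/3$. By Lemma 2.2, it separates our instances with advantage at least $0.3$. It therefore cannot satisfy all of (a)–(c). Set $\varepsilon_0=\varepsilon_1/2$.

**Proof of Theorem 1.2.** Take $\ell=0$. There are no short samples, so (a) holds. Condition (b) is the hypothesis of the theorem. Hence (c) fails. ◀

**Proof of Theorem 1.1.** First let $n\le m$, and take $\ell=\lfloor0.1\log m\rfloor$. Every long sample costs more than $0.1\log m$. A tester of cost at most $(c/10)\min\{m,m^{2/3}n\}$ would thus satisfy (a)–(c), which is impossible.

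Now let $n>m$. Split the coordinates into $m$ blocks, each of size at least $n/(2m)$. Let $\iota:\{0,1\}^m\to\{0,1\}^n$ repeat the $i$-th bit throughout the $i$-th block. This map preserves membership in $\Pi_m$ and $\Pi_m^\circ$, and a prepaid tester on $\iota(D)$ can be simulated on $D$ at the same cost.

Suppose $\iota(D)$ is $\varepsilon_0$-close to an $m$-grained distribution $D'$. Project onto one uniformly random coordinate from each block. The projection inverts $\iota$, preserves grainedness, and in expectation multiplies relative distances by at most $2$. For some choice of coordinates, $D$ is therefore $\varepsilon_1$-close to the projection of $D'$.

So an $\varepsilon_0$-tester for length $n$ distinguishes, at length $m$, members of $\Pi_m$ from distributions $\varepsilon_1$-far from $\Pi_m^\circ$. By the first case, its cost is $\Omega(m)$. ◀

**Proof of the lower bound in Theorem 1.4.** Set all offsets to zero. The yes-instance is then $m$-grained with probability at least $0.99$, and Lemma 2.2(ii) is unaffected. The function $G(W,k)$ no longer depends on $k$, so its third difference vanishes without any use of (c). The proof of Theorem 1.1 now gives cost $\Omega(m)$. ◀

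## 4 Matching non-adaptive testers in the DoHO model

The upper bounds are consequences of the following published results, stated for constant $\varepsilon$.

1. The property $\Pi_m$ can be $\varepsilon$-tested by reading $O(m^{2/3})$ samples in full [5, Theorem 1.4]. Reading the maximum number of samples at the outset makes this tester non-adaptive.
2. In the standard model, $m$-grainedness on a domain of size $O(m)$ can be tested with $O(m/\log m)$ samples ([12]; see [5, Section 1]).
3. Suppose a property is preserved by all maps $\mathcal X\to\mathcal X$ and can be $(\varepsilon/2)$-tested with $s$ samples in the standard model. Then it has a non-adaptive DoHO $\varepsilon$-tester with $O(s)$ samples and $O(\log s)$ queries per sample ([9, Theorem 2.2]; see also [2, Lemma 4.2]).

**Proof of Corollary 1.3 and of the upper bound in Theorem 1.4.** We first extend item 2 to arbitrary domains by hashing. Let
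$$\theta(D)=\sum_x\operatorname{dist}\big(D(x),\tfrac1m\mathbb Z\big).$$
The total variation distance from $D$ to $\Pi_m^\circ$ lies between $\theta(D)/2$ and $\theta(D)$. For the upper estimate, round every probability and then add or remove units of $1/m$ to restore the total.

Map the domain uniformly at random into $N$ buckets. This preserves grainedness. Call $x$ *crowded* if the other elements in its bucket have total mass above $1/(4m)$. By Markov's inequality, this has probability at most $4m/N$. So with probability at least $0.99$, the crowded mass is at most $400m/N$.

After crowded elements are deleted, each bucket has either one element or total mass at most $1/(2m)$. On what remains, hashing leaves $\theta$ unchanged. Since $\theta$ is $1$-Lipschitz in the $\ell_1$ norm, hashing changes $\theta(D)$ by at most $800m/N$. Taking $N$ to be a large constant multiple of $m/\varepsilon$, and amplifying the tester of item 2, gives a tester with $O(m/\log m)$ samples on any domain.

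Grainedness is preserved by all maps. Item 3 therefore gives a non-adaptive DoHO tester for $\Pi_m^\circ$ with $O(m)$ queries, which completes the proof of Theorem 1.4.

Finally, an $m$-grained distribution is uniform on a list of $m$ strings, possibly with repetitions. Overwriting the first $\lceil\log m\rceil$ bits of each entry by its index gives a member of $\Pi_m$ at distance at most $\lceil\log m\rceil/n$. For $n\ge C_\varepsilon\log m$ this is at most $\varepsilon/2$, so an $(\varepsilon/2)$-tester for $\Pi_m^\circ$ is an $\varepsilon$-tester for $\Pi_m$. Together with item 1 and Theorem 1.1, this proves Corollary 1.3. ◀

## 5 Conclusion and open problems

For small constant $\varepsilon$ and $n\ge C_\varepsilon\log m$, non-adaptive and prepaid testing of $\Pi_m$ both have complexity $\Theta(\min\{m,m^{2/3}n\})$. Our bounds do not cover testers that inspect a sample before deciding how much to pay for it. Such a tester can sort samples from our instances into clusters cheaply, and reserve its full reads for triples from one cluster.

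Two questions suggested by the proof remain.

- **(i)** Our constant $\varepsilon_0$ is small. Does the lower bound hold for every fixed $\varepsilon<1/2$, and how does the non-adaptive complexity grow as $\varepsilon\to0$?
- **(ii)** Suppose a tester may query $h$ bits of each sample before announcing its allowance. How does the optimal cost depend on $h$?
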